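# ON THE CONVERGENCE OF THE ROBBINS–MONRO PROCEDURE TO AN UNSTABLE ROOT OF A HOMOGENEOUS SYSTEM

Claude

*Autonomous unpublished manuscript*

We ask how much stability the averaged system must have for a continuous Robbins–Monro procedure to converge when the measurements carry internal Markov perturbations and external white noise. Kats /1/ derived convergence for such measurements from exponential stability in the large, by the Liapunov function method of /2/, and observed that his one-dimensional condition is necessary for linear equations. The later tests /3–5/ admit much more general noise, but for a homogeneous field they too require asymptotic stability. It is shown here that in dimension two and higher Liapunov stability is not necessary: what matters is stability *in the mean over the initial directions*.

We treat averaged fields that are positively homogeneous of degree one, are twice continuously differentiable away from the root, and induce a structurally stable flow on the sphere of directions. The Markov noise has finitely many states, the white noise has a constant nonsingular intensity, and the gain $a(t)$ decreases regularly. Let $\kappa$ be the supremum of those $p$ for which the averaged system is exponentially stable in the $p$-th mean, and suppose that $\kappa>0$. With probability 1 the procedure converges if $\int a^{1+p/2}dt<\infty$ for some $p<\kappa$, and is unbounded if this integral diverges for some $p>\kappa$. Thus the classical condition $\int a^2dt<\infty$ suffices when $\kappa>2$, even if the averaged system has exponentially growing solutions, and does not suffice when $\kappa<2$. The borderline case is not decided. For Morse–Smale flows of directions $\kappa$ is computed explicitly. In dimensions two and three this gives a necessary and sufficient condition on an open dense set of homogeneous fields.

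The general theory of limit sets /6/ does not settle this question, since the root may be surrounded by homoclinic loops of every size. The theorems on avoidance of unstable roots /7–9/ concern linear instability and reach the opposite conclusion. The closest precedents known to us lie outside stochastic approximation: the almost global stability of /10/, and the planar polynomial systems of /11/, in which constant noise turns explosion along isolated directions into a stationary law with a power tail. Our main tool compares the volumes of sets of trajectories of two nonautonomous perturbations of the same flow. It builds on the idea of the Bowen–Ruelle volume lemma /12/ and on the shadowing results of /13,14/.

## 1. Statement of the problem

The root $x=0$ of a field $f$ on $R^n$ is sought by the procedure

$$dx=a(t)\,[(f(x)+g(x,\eta(t)))\,dt+\sigma\,d\xi],\qquad x(0)=x_0,\quad \eta(0)=\eta_0 \tag{1.1}$$

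Here $\eta$ is a Markov chain and $\xi$ is an independent standard $n$-dimensional Wiener process. We write $M$ for the mean, a prime for transposition, $\partial$ for the derivative in the space variable, $|x|$ for the Euclidean norm, and $\hat x=x/|x|$.

The stationary mean of the internal perturbation is included in $f$. In /1/ this perturbation is restricted only by a bound proportional to $|x|$, so its mean need not be differentiable at the root. The natural first approximation is therefore homogeneous:

$$f(cx)=cf(x),\qquad c\ge0 \tag{1.2}$$

The limit fields at infinity used in /3–5/ also have this property.

Let $\Phi_s$ be the flow of the averaged system $\dot x=f(x)$. On the unit sphere $S$ it induces the *flow of directions* $\varphi_s\theta=\Phi_s\theta/|\Phi_s\theta|$, generated by the field $h$, where

$$h(\theta)=f(\theta)-r(\theta)\theta,\qquad r(\theta)=\theta'f(\theta),\qquad \ln|\Phi_s\theta|=\int_0^s r(\varphi_t\theta)\,dt$$

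With $d\theta$ the uniform distribution on $S$, put

$$\Lambda(p)=\limsup_{s\to\infty}\frac1s\ln\int_S|\Phi_s\theta|^p\,d\theta,\qquad \kappa=\sup\{p>0:\Lambda(p)<0\} \tag{1.3}$$

and let $\kappa=0$ if there is no such $p$. These quantities do not involve the noise. The function $\Lambda$ is finite and convex, and $\Lambda(0)=0$. Hence, if $\kappa>0$, then $\Lambda<0$ on $(0,\kappa)$ and $\Lambda>0$ on $(\kappa,\infty)$.

Exponential stability implies $\kappa=\infty$. For linear fields, and for $n=1$, only the values $0$ and $\infty$ occur. Our problem is to determine for which gains (1.1) converges in the general case.

## 2. Convergence of the procedure under stability in the mean

We impose the following conditions.

1°. The field $f$ satisfies (1.2) and is of class $C^2$ for $x\ne0$, and $n\ge2$.

2°. The field $h$ is structurally stable with respect to $C^1$-small perturbations.

3°. The chain $\eta$ is finite and irreducible, with stationary distribution $\pi$. The fields $g(\cdot,i)$ vanish at the origin and are of class $C^2$ elsewhere, with

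$$\sum_i\pi_ig(x,i)=0,\qquad |\partial^jg(x,i)|\le C|x|^{1-j},\quad j=0,1,2$$

4°. The matrix $\sigma$ is constant and nonsingular.

5°. The gain is positive and continuously differentiable, $-Da^2\le\dot a\le0$ for some constant $D$, and some power of $a$ is integrable on $[0,\infty)$.

The perturbation $g$ need not be small. Condition 5° implies $\int a\,dt=\infty$.

**Theorem 2.1.** Suppose that 1°–5° hold and $\kappa>0$. Then for every initial condition the following assertions hold with probability 1.

(a) If $\int_0^\infty a^{1+p/2}dt<\infty$ for some $p\in(0,\kappa)$, then $x(t)\to0$.

(b) If $\int_0^\infty a^{1+p/2}dt=\infty$ for some $p>\kappa$, then $\limsup|x(t)|=\infty$.

(c) If $\kappa<\infty$ and $a(t)=(1+t)^{-\rho}$, $0<\rho<1$, then

$$\limsup_{t\to\infty}\frac{\ln|x(t)|}{\ln t}=\frac{1-\rho}{\kappa}-\frac\rho2 \tag{2.1}$$

The proof uses a deterministic lemma. Let $G_{s,t}$, $0\le s\le t$, be $C^1$ maps of $R^n\setminus\{0\}$ into itself, continuous in $(s,t,x)$, with $G_{s,s}$ the identity and $G_{t,u}G_{s,t}=G_{s,u}$. We call $G$ an *$\varepsilon$-flow* if

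$$|G_{s,t}x-\Phi_{t-s}x|\le\varepsilon|x|,\qquad |\partial G_{s,t}(x)-\partial\Phi_{t-s}(x)|\le\varepsilon\qquad(t-s\le2) \tag{2.2}$$

This property is preserved by shifts of time and by conjugation with dilations. Put $Q=\{1\le|x|\le2\}$ and $Q^*=\{1/2\le|x|\le4\}$. The letters $k,N$ denote nonnegative integers.

**Lemma 2.1.** Suppose that 1°, 2° hold and $p>0$. There are $\varepsilon,\mu,c,C>0$ such that every $\varepsilon$-flow has the following properties.

(i) If $\Lambda(p)<0$, then for all $R>0$ and all $N$

$$\int_{|x|\le R}|G_{0,N}x|^p\,dx\le CR^{n+p}e^{-\mu N} \tag{2.3}$$

(ii) If $\Lambda(p)>0$ and $R\ge2$, then the points $x\in Q^*$ for which there is an $N\le C\ln R$ with

$$|G_{0,N}x|\ge R,\qquad |G_{0,k}x|\ge ce^{\mu k}\quad(k\le N) \tag{2.4}$$

form a set of volume at least $cR^{-p}$.

The lemma is proved in Section 3.

*Proof of Theorem 2.1.* Each argument below uses finitely many exponents, and $\varepsilon$ is the least of the numbers that the lemma assigns to them. The positive constants $c,C,\mu$ may change from line to line.

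*Averaging.* Pass to the time $s=\int_0^ta$, keeping the letters $x,\eta$. Put $b(s)=a(t(s))$, $b_k=b(k)$, $x_k=x(k)$ and $F=f+g$. Then

$$dx=F(x,\eta)\,ds+\sqrt{b(s)}\,\sigma\,d\xi_1$$

with a new Wiener process $\xi_1$ independent of $\eta$. By 5° we have $e^{-D}b_k\le b_{k+1}\le b_k$, so $\sum b_k^{p/2}$ converges if and only if $\int a^{1+p/2}dt$ does.

Let $Z_i(s)=\int_0^s(1_{\{\eta=i\}}-\pi_i)\,ds$. Solve the Poisson equation of the chain for $1_{\{i\}}-\pi_i$ and integrate by parts in the original time. On $[k,k+1]$ this represents $Z_i(s)-Z_i(k)$ as $O(b_k)$ plus a martingale whose jumps and predictable quadratic variation are $O(b_k)$. By Bernstein's inequality, the oscillation of $Z_i$ on $[k,k+1]$ exceeds a given positive number with probability at most $Ce^{-c/b_k}$. These bounds are summable by 5°, so the oscillations tend to zero with probability 1.

Fix such a realization of $\eta$. From now on probabilities refer to $\xi_1$, whose filtration is $\mathcal F_s$.

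*Construction of an $\varepsilon$-flow.* On $[k,k+1]$ put

$$w(s)=\int_k^s\sqrt b\,\sigma\,d\xi_1,\qquad \Delta_k=\max|w(s)|,\qquad \zeta(s)=w(s)-(s-k)w(k+1)$$

The $\Delta_k$ are independent, and $\Delta_k/\sqrt{b_k}$ is stochastically dominated by $|\sigma|\max_{[0,1]}|\xi|$. The function $y=x-\zeta$ equals $x$ at integer times and satisfies

$$\dot y=F(y,\eta)+E(s,y),\qquad E=F(y+\zeta,\eta)-F(y,\eta)+w(k+1)$$

Here $|E|\le C\Delta_k$, and $|\partial E|\le C\Delta_k/|y|$ for $|y|\ge4\Delta_k$. In particular,

$$\max_{[k,k+1]}|x(s)|\le C(|x_k|+\Delta_k) \tag{2.5}$$

Take a smooth function $\psi$ equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Let $G$ be the flow of

$$\dot y=f(y)+\sum_ig(y,i)\dot Z_i+\psi\Big(\frac{|y|}{K\Delta_k}\Big)E(s,y),\qquad k\le s<k+1 \tag{2.6}$$

The last term is at most $C|y|/K$, and its derivative is at most $C/K$. Integrate the middle term by parts, both in (2.6) and in its variational equation. By 3° and Gronwall's inequality, (2.2) holds for $s\ge k_0$ if $K$ and $k_0\ge1$ are large. These two numbers do not depend on $\xi_1$.

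The maps $G_{s,t}$ with $s\ge k$ are independent of $\mathcal F_k$. Since $|\dot y|\le C|y|$ in (2.6), there are constants $K_1,K_2$ such that

$$x_{k+1}=G_{k,k+1}x_k\ \text{ if }\ |x_k|\ge K_1\Delta_k,\qquad |x_{k+1}|\le K_2\Delta_k\ \text{ otherwise} \tag{2.7}$$

We also need a consequence of the two-sided Gaussian estimates of /15/. Let the drift of a diffusion be measurable in time, uniformly Lipschitz in the state and zero at the origin. Let its diffusion matrix depend only on time and be bounded and uniformly nonsingular. Then its transition density over unit time is bounded above, and is bounded away from zero when both arguments lie in a fixed ball. The constants depend only on the stated bounds and on the ball.

Apply this to $x/\sqrt{b_k}$ on $[k,k+1]$. Given $\mathcal F_k$, the density of $x_{k+1}/\sqrt{b_k}$ is at most $C$. If $|x_k|\le K_3\sqrt{b_k}$, it is at least $c(K_3)>0$ on $Q^*$.

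*Upper estimate.* Let $0<p<p_1<\kappa$, and let $I_k$ be the indicator of $\{|x_k|<K_1\Delta_k\}$. Considering the last $k<N$ with $I_k=1$, we obtain from (2.7)

$$|x_N|^p\le|G_{k_0,N}x_{k_0}|^p+Y_N,\qquad Y_N=\sum_{k=k_0}^{N-1}I_k|G_{k+1,N}x_{k+1}|^p \tag{2.8}$$

The event $j-1\le\Delta_k/\sqrt{b_k}<j$ has probability at most $Ce^{-cj^2}$. On it, $I_k=1$ implies $|x_{k+1}|\le K_2j\sqrt{b_k}$. Hölder's inequality, independence, the upper density bound and (2.3) with exponent $p_1$ give

$$M\,I_k|G_{k+1,N}x_{k+1}|^p\le C\sum_{j\ge1}e^{-cj^2(1-p/p_1)}\big(j^{n+p_1}b_k^{p_1/2}e^{-\mu(N-k)}\big)^{p/p_1}$$

Also, (2.3) gives $\sum_Ne^{\mu N/2}|G_{k_0,N}x|^{p_1}<\infty$ for almost every $x$. The vector $x_{k_0}$ has a density and is independent of these maps. Thus, for some $\mu>0$,

$$MY_N\le C\sum_{k<N}e^{-\mu(N-k)}b_k^{p/2},\qquad |G_{k_0,N}x_{k_0}|^p=o(e^{-\mu N})\ \text{ with probability 1} \tag{2.9}$$

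Under the hypothesis of (a), the series $\sum MY_N$ and $\sum M\Delta_N^p$ converge. Assertion (a) follows from (2.5), (2.8) and (2.9).

*Lower estimate.* Now let $p_1>\kappa$ and $N\ge k_0$, and take $c,\mu$ from (2.4). The event

$$K_1\Delta_{N+1+k}\le c\sqrt{b_N}\,e^{\mu k}\quad\text{for all }k\ge0$$

has probability bounded away from zero uniformly in $N$, because the $\Delta_k$ are independent and are dominated as above. Condition on increments of $\xi_1$ after time $N+1$ for which it occurs. Apply Lemma 2.1(ii) to $G$, shifted by $N+1$ and rescaled by $\sqrt{b_N}$. If $x_{N+1}/\sqrt{b_N}$ falls in the resulting set, then by (2.7) the procedure follows $G$ until it reaches the level $R\sqrt{b_N}$. The lower density bound therefore gives, on $\{|x_N|\le K_3\sqrt{b_N}\}$,

$$P\Big\{\max_{N<k\le N+C_0\ln R}|x_k|\ge R\sqrt{b_N}\ \Big|\ \mathcal F_N\Big\}\ge c(K_3)R^{-p_1},\qquad R\ge2 \tag{2.10}$$

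where $C_0$ does not depend on $K_3$.

Suppose that nonrandom sequences $N_i$ and $R_i\ge2$ satisfy

$$N_{i+1}\ge N_i+C_0\ln R_i,\qquad \sum R_i^{-p_1}=\infty,\qquad x_{N_i}/\sqrt{b_{N_i}}\ \text{ is bounded in probability} \tag{2.11}$$

Then with probability 1 infinitely many of the corresponding events in (2.10) occur. Indeed, choose $K_3$ so that each event $U_i=\{|x_{N_i}|\le K_3\sqrt{b_{N_i}}\}$ has probability at least $1-\nu$. Where $\sum R_i^{-p_1}1_{U_i}<\infty$, the averages of $1-1_{U_i}$ with weights $R_i^{-p_1}$ tend to 1. By Fatou's lemma this has probability at most $\nu$. Elsewhere Lévy's conditional Borel–Cantelli lemma applies, and $\nu$ is arbitrary.

To prove (b), take $\kappa<p_1<p$ and use (2.9) with an exponent $p_0\in(0,\kappa)$. Call $N$ a *record* if $b_k^{p_0/2}e^{\mu k/2}$ attains its maximum over $k\le N$ at $k=N$. By (2.8) and (2.9), $x_N/\sqrt{b_N}$ is bounded in probability along the records. If $N$ is the last record not exceeding $k$, then $b_k\le b_Ne^{-\mu(k-N)/p_0}$. Hence $\sum b_N^{p/2}$ diverges over the records alone.

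Choose $\nu>0$ with $p_1(1/2+\nu)<p/2$. Starting from a large record, put $R_i=b_{N_i}^{-1/2-\nu}$, and let $N_{i+1}$ be the first record not less than $N_i+C_0\ln R_i$. Since $b$ decreases, $\sum b_{N_i}^{p/2}\ln(1/b_{N_i})=\infty$. So (2.11) holds, while $R_i\sqrt{b_{N_i}}\to\infty$. This proves (b).

In case (c), $s$ is of order $t^{1-\rho}$ and $b_N$ is of order $N^{-\rho/(1-\rho)}$. For every $p<\kappa$, (2.9) gives $M(Y_N+\Delta_N^p)\le Cb_N^{p/2}$. Hence, for every $\nu>0$, eventually $Y_N+\Delta_N^p\le b_N^{p/2}N^{1+\nu}$. For $p>p_1>\kappa$, conditions (2.11) hold with $R_i=N_i^{1/p}$ and $N_{i+1}=N_i+\lceil C_0\ln R_i\rceil$. Together these facts give

$$\limsup_{s\to\infty}\frac{\ln\big(|x(s)|/\sqrt{b(s)}\big)}{\ln s}=\frac1\kappa$$

which is (2.1). The theorem is proved.

**Note 2.1.** The theorem has the following interpretation. About once per unit of time $s$, the white noise places the procedure at a random point at distance $\sqrt a$ from the root. The averaged system magnifies this distance $R$ times with probability roughly $R^{-\kappa}$. So $\int a^{1+\kappa/2}dt$ counts the excursions to distance 1. The power tail is produced by the field, since the noise is Gaussian.

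**Note 2.2.** The restriction on the gain comes from the external noise. If $\sigma=0$, the procedure is itself an $\varepsilon$-flow for $s\ge k_0$. When $\kappa>0$, (2.3) then gives convergence with probability 1 for almost every $x_0$, under any gain satisfying 5°.

**Note 2.3.** The criterion is also valid in the first approximation. Replace $f$ in (1.1) by $f+f_1$, where $f_1$ is globally Lipschitz and of class $C^2$ in a punctured neighbourhood of the root. Suppose that $f_1=o(|x|)$, $\partial f_1=o(1)$ and $\partial^2f_1=O(1/|x|)$ as $x\to0$. Then $P\{x(t)\to0\}$ is positive in case (a) and zero in case (b).

To see this, multiply $f_1$ by $1-\psi(|x|/R)$. For small $R$ the product is one more small term in (2.6), so (a) and (b) hold for the modified procedure, from any initial time. The two procedures coincide while $|x|\le R$. In case (b), convergence of the original procedure would, by the Markov property, make the modified one bounded with positive probability. In case (a) there is a time from which the modified procedure stays in the ball and converges with positive probability, for a set of starting points of positive volume. The original procedure can hit that set, since its density given $\eta$ is everywhere positive.

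## 3. Volumes of sets of trajectories of perturbed systems

Only 1° and 2° are assumed in this section. The constants $C$ and those in $O(\cdot)$ depend only on $f$. The constants $c_1,C_1$ may depend on other fixed parameters, but never on $N$ or on the flows.

**Theorem 3.1.** For every $\gamma>0$ there are $\varepsilon,c_1>0$ with the following property. For any two $\varepsilon$-flows $G,H$, any $N\ge1$ and any measurable $E\subset Q$, there is a measurable $E^*\subset Q^*$ such that

$$\operatorname{vol}E^*\ge c_1e^{-\gamma N}\operatorname{vol}E$$

and for every $y\in E^*$ there is an $x\in E$ with

$$\big|\ln|H_{0,k}y|-\ln|G_{0,k}x|\big|\le1+\gamma k,\qquad k\le N \tag{3.1}$$

We precede the proof by three lemmas. On $R^n\setminus\{0\}$ we use the metric

$$d(x,y)=\big|\ln|x|-\ln|y|\big|+|\hat x-\hat y|$$

which is comparable with $|x-y|/|x|$ when either is small. Put $A_s(\theta)=\partial\Phi_s(\theta)/|\Phi_s\theta|$. By homogeneity,

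$$A_{s+t}(\theta)=A_s(\varphi_t\theta)A_t(\theta),\qquad A_s(\theta)\theta=\varphi_s\theta,\qquad A_s(\theta)f(\theta)=f(\varphi_s\theta) \tag{3.2}$$

For $v\perp\theta$, the tangential part of $A_s(\theta)v$ is $\partial\varphi_s(\theta)v$.

A sequence $\theta_0,\dots,\theta_N\in S$ is a *$\delta$-chain* if $|\theta_k-\varphi_1\theta_{k-1}|\le\delta$. For vectors $v_0,\dots,v_N$ and scalars $\tau_k,\beta_k$ define, for $k=1,\dots,N$,

$$\mathcal L(v,\tau,\beta)_k=v_k-A_1(\theta_{k-1})v_{k-1}-\tau_kf(\theta_k)+\beta_k\theta_k$$

$$(L_\lambda v)_k=v_k-\lambda A_1(\theta_{k-1})v_{k-1}$$

The norms $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ are taken over the index $k$.

**Lemma 3.1.** Let $L=\mathcal L$, or let $L=L_\lambda$ with a fixed $\lambda<1$ sufficiently close to 1. There are $\delta,c_1>0$ such that $LL'\ge c_1I$ along every $\delta$-chain, whatever its length.

*Proof.* We use Pilyugin's theorem /13/. A structurally stable flow on a closed manifold has constants $K,\delta_1$ with the following property. Suppose that $\delta\le\delta_1$ and that a function $\theta(t)$ satisfies $\operatorname{dist}(\theta(t+s),\varphi_s\theta(t))\le\delta$ for all $t$ and all $s\in[0,1]$. Then there are a point $\theta^*$ and an increasing homeomorphism $\alpha$ of the line, with difference quotients in $[1-K\delta,1+K\delta]$, such that $\operatorname{dist}(\theta(t),\varphi_{\alpha(t)}\theta^*)\le K\delta$ for all $t$.

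First let $\theta_k$ be an exact orbit. We linearize this property, as in /14/. Take tangent vectors $w_k$ with $|w_k|\le1$, and put $z_0=0$, $z_k=\partial\varphi_1(\theta_{k-1})z_{k-1}+w_k$. For small $\delta$ the directions of $\theta_k+\delta z_k$ form a $2\delta$-chain. Complete it by following the flow between integer times and outside $[0,N]$, and apply the theorem with $C\delta$. Write

$$\varphi_{\alpha(k)}\theta^*=\theta_k+\delta y_k,\qquad \alpha(k)-\alpha(k-1)=1-\delta\tau_k$$

As $\delta\to0$ along a subsequence, we obtain tangent vectors $y_k$ and numbers $\tau_k$ with

$$|y_k-z_k|\le C,\qquad |\tau_k|\le C,\qquad y_k=\partial\varphi_1(\theta_{k-1})y_{k-1}-\tau_kh(\theta_k)$$

Take $v=z-y$ and absorb all radial components in $\beta_k$. We conclude that for every $w$ the equation $\mathcal L(v,\tau,\beta)=w$ has a solution bounded by $C\|w\|_\infty$.

By successive approximation, the same is true with $\lambda A_1$ in place of $A_1$ if $\lambda$ is close to 1. For such a solution put

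$$\tau_k^*=\lambda\tau^*_{k-1}+\tau_k,\qquad \beta_k^*=\lambda\beta^*_{k-1}+\beta_k,\qquad \tau_0^*=\beta_0^*=0$$

By (3.2), the sequence $v_k^*=v_k-\tau_k^*f(\theta_k)+\beta_k^*\theta_k$ solves $L_\lambda v^*=w$. It is bounded by $C\|w\|_\infty/(1-\lambda)$.

In both cases duality gives $\|z\|_1\le C_1\|L'z\|_1$ along exact orbits. The matrix $L'$ is block bidiagonal with bounded blocks. Apply the inequality to the sequence $e^{-\nu|k-j|}z_k$, with $\nu$ so small that the commutator can be absorbed on the left. This yields

$$|z_j|\le2C_1\sum_ke^{-\nu|k-j|}|(L'z)_k| \tag{3.3}$$

For a $\delta$-chain, use (3.3) for the exact orbit through $\theta_j$. Its blocks at distance $m$ from $j$ differ from those of the chain by at most $\omega_m(\delta)$. These numbers are uniformly bounded and tend to zero with $\delta$ for each $m$. Young's convolution inequality now gives

$$\|z\|_2\le C_1\|L'z\|_2+C_1\Big(\sum_me^{-\nu m}\omega_m(\delta)\Big)\|z\|_2$$

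For small $\delta$ the last term is absorbed on the left. The lemma is proved.

The next statement is a form of inverse shadowing (compare /16/).

**Lemma 3.2.** Let $\varepsilon$ be small, let $G,H$ be $\varepsilon$-flows, and let $x(t)=G_{0,t}x$. For every $N$ there are a trajectory $y(t)=H_{0,t}y$ and numbers $t_k,l_k$, $k\le N$, with $t_0=l_0=0$ and

$$|t_k-t_{k-1}-1|\le C\varepsilon,\qquad |l_k-l_{k-1}|\le C\varepsilon,\qquad d\big(y(t_k),e^{l_k}x(k)\big)\le C\varepsilon \tag{3.4}$$

*Proof.* The directions $\theta_k=\hat x(k)$ form a $C\varepsilon$-chain. By Lemma 3.1, $(\mathcal L\mathcal L')^{-1}=C^{-1}\sum_j(I-\mathcal L\mathcal L'/C)^j$. The $j$-th term has $2j+1$ block diagonals and an exponentially small norm. Hence the right inverse $\Gamma=\mathcal L'(\mathcal L\mathcal L')^{-1}$ is bounded in the norm $\|\cdot\|_\infty$, uniformly in $N$.

For small $u=(v,\tau,\beta)$ put

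$$t_k=\sum_{j=1}^k(1+\tau_j),\qquad l_k=\sum_{j=1}^k\beta_j,\qquad y_k=e^{l_k}|x(k)|(\theta_k+v_k)$$

$$\Xi_k(u)=\frac{y_k-H_{t_{k-1},t_k}y_{k-1}}{e^{l_{k-1}}|x(k)|}$$

By (2.2), homogeneity and Taylor's formula, $\|\Xi(u)-\mathcal Lu\|_\infty\le C(\varepsilon+\|u\|_\infty^2)$. So the continuous map $u\mapsto\Gamma(\mathcal Lu-\Xi(u))$ takes a cube $\|u\|_\infty\le C\varepsilon$ into itself. By Brouwer's theorem it has a fixed point. There $\Xi(u)=0$, which means that the $y_k$ lie on one trajectory of $H$ at the times $t_k$. The lemma is proved.

Define the *tube*

$$T_G(x,N,\delta)=\{y:d(G_{0,k}y,G_{0,k}x)\le\delta\ \text{ for }k\le N\}$$

**Lemma 3.3.** For every small $\gamma>0$ there are $\delta_0>0$ and a continuous function $\chi:S\to[0,C]$ such that

$$\Big|\ln\operatorname{vol}T_G(x,N,\delta)+\int_0^N\chi(\hat x(t))\,dt\Big|\le C\gamma N+C_1 \tag{3.5}$$

for every $\delta_0$-flow $G$, every $x\in Q^*$, every $N\ge1$ and every $\delta\in(0,\delta_0]$. Here $x(t)=G_{0,t}x$, and $C_1$ depends on $\gamma,\delta$.

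*Proof.* Put $\lambda=e^{-\gamma}$, $\theta_k=\hat x(k)$, $T=T_G(x,N,\delta)$ and

$$\Theta(y)=\Big(\lambda^k\,\frac{G_{0,k}y-x(k)}{|x(k)|}\Big)_{k=0}^N,\qquad J=\det(\partial\Theta'\,\partial\Theta)^{1/2}$$

By (2.2) and the mean value theorem, every chord and every tangent vector $v$ of $\Theta(T)$ satisfies $\|L_\lambda v\|_2\le C\delta_0\|v\|_2$. Let $\Pi$ be the orthogonal projection onto the $n$-dimensional kernel of $L_\lambda$. For small $\delta_0$, Lemma 3.1 gives $\|v-\Pi v\|_2\le\|v\|_2/2$. Hence $\Pi\Theta$ is injective on $T$, and its Jacobian lies between $2^{-n}J$ and $J$.

The image $\Pi\Theta(T)$ lies in a ball of radius $C\delta(1-\lambda^2)^{-1/2}$. It also contains a ball of radius $\delta\lambda^N/(2C)$. Indeed, the open set $\{\|\Theta\|_2<\delta\lambda^N/C\}$ has compact closure in $T$. The map $\Pi\Theta$ is open on this set, vanishes at $x$, and has norm at least $\delta\lambda^N/(2C)$ on its boundary. Consequently

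$$\Big|\ln\int_TJ\,dy\Big|\le n\gamma N+C_1 \tag{3.6}$$

It remains to evaluate $J$ on $T$. The tangent space of $\Theta(T)$ at any point is the kernel of a matrix $\tilde L$, obtained from $L_\lambda$ by changing each $A_1(\theta_{k-1})$ by $O(\delta_0)$. Write $\tilde L=(V\ \ U)$, where $V$ consists of the columns belonging to $v_0$. The matrix $U$ is triangular with unit diagonal, and the kernel is the graph of $B=-U^{-1}V$. Therefore

$$|x|^{2n}J^2=\det(I+B'B)=\det(I+BB')=\det W,\qquad W=\tilde L\tilde L'$$

The matrix $W$ is block tridiagonal, and for small $\delta_0$ its spectrum lies in $[c_1/2,C]$. For an exact orbit of length $m$ starting at $\theta$, the corresponding value of $(\det W)^{1/2}$ is

$$J_m(\theta)=\det\Big(\sum_{k=0}^m\lambda^{2k}A_k(\theta)'A_k(\theta)\Big)^{1/2} \tag{3.7}$$

Fix any integer $m\ge\gamma^{-1}(1+\ln(2C/c_1))$ and put $\chi=m^{-1}\ln J_m$. Then $0\le\chi\le C$. By (3.2), $A_k(\varphi_s\theta)=A_s(\varphi_k\theta)A_k(\theta)A_s(\theta)^{-1}$, and hence

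$$|\chi(\varphi_s\theta)-\chi(\theta)|\le C/m,\qquad 0\le s\le1 \tag{3.8}$$

Fix a residue $j$ modulo $m$. Delete the blocks of $W$ that couple $k$ with $k+1$ for $k\equiv j$. This is a perturbation of rank at most $2n(N/m+1)$, and the spectrum stays in $[c_1/2,C]$. By interlacing, $\ln\det W$ changes by at most $C\gamma N+C_1$.

Each remaining full diagonal block is the matrix $W$ of a segment $[k,k+m]$. For small $\delta_0$, half the logarithm of its determinant is within 1 of $m\chi(\theta_k)$. The incomplete blocks at the two ends contribute at most $C_1$. Averaging over $j$, we obtain

$$\Big|\ln J-\sum_{k<N}\chi(\theta_k)\Big|\le C\gamma N+C_1$$

By (3.8) and the uniform continuity of $\chi$, the sum may be replaced by the integral in (3.5) if $\delta_0$ is small. Together with (3.6), this proves the lemma.

*Proof of Theorem 3.1.* It suffices to obtain $C\gamma$ in place of $\gamma$. Take $\chi,\delta_0$ from Lemma 3.3. Then choose $\delta$ small compared with $\delta_0$, and finally $\varepsilon$ small compared with all preceding parameters.

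Choose a maximal set of points $x^i\in E$ none of which lies in the tube $T_G(x^j,N,\delta_0)$ of another. This set is finite, and its tubes cover $E$. Let $y^i,t_k^i,l_k^i$ be given by Lemma 3.2. Put $N^*=\lceil(1+\gamma)N\rceil\ge t_N^i$ and

$$T_i=T_H(y^i,N^*,\delta),\qquad E^*=\bigcup_iT_i$$

Then $E^*\subset Q^*$. Estimate (3.1) follows from (3.4), since $|t_k^i-k|+|l_k^i|\le C\varepsilon k$.

The integrals of $\chi$ along $\hat y^i$ over $[t_{k-1}^i,t_k^i]$ and along $\hat x^i$ over $[k-1,k]$ differ by at most $\gamma$. Also, $N^*-t_N^i\le2\gamma N+1$. Thus (3.5) gives

$$\operatorname{vol}T_i\ge c_1e^{-C\gamma N}\operatorname{vol}T_G(x^i,N,\delta_0) \tag{3.9}$$

We now bound the overlap of the $T_i$. Put $m=\lceil1/\gamma\rceil$. The *type* of $i$ is the list of integer parts of $(t_k^i-k)/\delta$ and $l_k^i/\delta$ at the multiples $k\le N$ of $m$. If $C\varepsilon m\le\delta$, successive entries in each of these two sequences differ by at most 1. So there are at most $9^{\gamma N}$ types.

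For $i,j$ of the same type, $|t_k^i-t_k^j|\le3\delta$ and $|l_k^i-l_k^j|\le3\delta$ for all $k\le N$. If, in addition, $T_i$ meets $T_j$, then $d(y^i(t_k^i),y^j(t_k^j))\le C\delta$. By (3.4),

$$d(x^i(k),x^j(k))\le C\delta\le\delta_0,\qquad k\le N$$

and so $i=j$. Every point therefore belongs to at most $9^{\gamma N}$ of the $T_i$. Summation of (3.9) proves the theorem.

*Proof of Lemma 2.1.* Split $Q$ according to the integer part of $\ln|G_{0,N}x|$. At most $CN$ of the parts are nonempty. Applying Theorem 3.1 to each of them, we obtain, for $N\ge1$,

$$\int_Q|G_{0,N}x|^pdx\le C_1Ne^{(1+p)\gamma N}\int_{Q^*}|H_{0,N}y|^pdy \tag{3.10}$$

For (i), take $H=\Phi$ and $(1+p)\gamma<-\Lambda(p)$. Then apply the result to the dilated flows and sum over dyadic shells.

For (ii), denote the given flow by $H$. Choose $p_1\in(0,p)$ with $\Lambda(p_1)>0$, then $\mu>0$, and then $\gamma\in(0,\mu)$, so that

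$$\nu=\Lambda(p_1)-2p_1\mu-(1+p_1)\gamma>0,\qquad p_1+\frac{\gamma}{2\mu}\le p\Big(1-\frac{\gamma}{2\mu}\Big) \tag{3.11}$$

We compare $H$ with an auxiliary random flow $G$, defined by

$$G_{k,t}=e^{(t-k)\Omega_k}\Phi_{t-k},\qquad k\le t\le k+1$$

Here the $\Omega_k$ are independent and uniformly distributed in a ball of skew-symmetric matrices. The ball is so small that $G$ is always an $\varepsilon$-flow.

Let $\theta_0$ be uniform on $S$, let $\theta_k$ be the direction of $G_{0,k}\theta_0$, and put $u_k=\ln|G_{0,k}\theta_0|-2\mu k$. The $\theta_k$ form a Markov chain with transition density at most $C_1$. The increment $u_{k+1}-u_k$ is a function of $\theta_k$ bounded by $C_1$. Apply (3.10) to the pair $\Phi,G$ with exponent $p_1$. It gives

$$\limsup_{N\to\infty}N^{-1}\ln Me^{p_1u_N}\ge\nu \tag{3.12}$$

Fix $U\ge1$ and divide the motion into successive trials. A trial ends when the change of $u$ since its start leaves $[0,U]$, and it is successful if the exit is upward. Let $q$ be the probability that the first trial is successful.

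Whether a trial ends at time $k$ is determined by $\theta_0,\dots,\theta_{k-1}$. So the next trial starts from a direction whose conditional density is at most $C_1$, and it succeeds with conditional probability at most $C_1q$. At most $N$ trials begin in $N$ steps. A failure lowers $u$, a success raises it by at most $U+C_1$, and an unfinished trial raises it by at most $U$. Hence

$$Me^{p_1u_N}\le e^{p_1U}\big(1+C_1qe^{p_1(U+C_1)}\big)^N$$

By (3.12), $q\ge c_1e^{-p_1U}$ with $c_1$ independent of $U$.

During a successful first trial $|G_{0,k}\theta_0|\ge e^{2\mu k}$, and the level $e^U$ is reached no later than $N=\lceil U/(2\mu)\rceil$. By Fubini's theorem and homogeneity, some realization of $G$ has the following property. For a set $E\subset Q$ of volume at least $c_1e^{-p_1U}$, the trajectories reach the level $e^U$ by time $N$ and stay above $e^{2\mu k}$ until they do so.

Theorem 3.1 now supplies a set $E^*$ of volume at least $c_1e^{-(p_1+\gamma/(2\mu))U}$. Its $H$-trajectories reach the level $c_1e^{(1-\gamma/(2\mu))U}$ by time $N$ and stay above $e^{\mu k-1}$ until then. Choose the least $U\ge1$ for which this level is at least $R$. By (3.11), assertion (ii) follows.

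## 4. An explicit criterion for Morse–Smale flows of directions

Suppose that $h$ is a Morse–Smale field. This means that its nonwandering set consists of finitely many hyperbolic equilibria and cycles $O_i$, whose stable and unstable manifolds intersect transversally. Such fields satisfy 2° /17/.

Let $r_i$ be the time average of $r$ over $O_i$. Let $\chi_i$ be the sum of the positive characteristic exponents of the flow of directions on $O_i$. Thus $\chi_i=0$ exactly when $O_i$ is attracting.

**Theorem 4.1.** Suppose that 1° holds and $h$ is a Morse–Smale field. Then

$$\Lambda(p)=\max_i(pr_i-\chi_i),\qquad p>0 \tag{4.1}$$

Consequently $\kappa>0$ if and only if $r_i<0$ for all attracting $O_i$, and in that case

$$\kappa=\min\{\chi_i/r_i:\ r_i>0\} \tag{4.2}$$

where the minimum of the empty set is $\infty$. If $r_i>0$ for some attracting $O_i$, then under 3°–5° we have $|x(t)|\to\infty$ with positive probability.

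*Proof.* By (3.2), the characteristic exponents $\mu_j$ of $A_s$ over $O_i$ are zero and those of the flow of directions. By Floquet's theorem, $A_k(\theta)$ equals a matrix exponential up to factors that are bounded together with their inverses. It follows that, uniformly on $O_i$,

$$m^{-1}\ln J_m\to\sum_j\max(\mu_j-\gamma,0)$$

For the lower bound, keep the terms $k=0,m$ in (3.7). For the upper bound, apply Hadamard's inequality in a real Jordan basis. We may therefore choose $m$ in Lemma 3.3 so that $\chi=\chi_i+O(\gamma)$ on each $O_i$.

By that lemma, for $x\in Q$,

$$\Big|\ln\int_{T_\Phi(x,N,\delta_0)}|\Phi_Ny|^pdy-\int_0^N(pr-\chi)(\varphi_t\hat x)\,dt\Big|\le C\gamma N+C_1 \tag{4.3}$$

Taking $x\in O_i$ and letting $\gamma\to0$ gives the lower bound in (4.1).

For the upper bound, note that all invariant measures of $\varphi$ are carried by the $O_i$. Hence, uniformly in $x$, the second integral in (4.3) is at most $N(\max_i(pr_i-\chi_i)+C\gamma)$ for large $N$.

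For the same reason the topological entropy is zero. So for any $\delta>0$ the sphere is covered by $C_1e^{\gamma N}$ sets, in each of which the orbits stay $\delta$-close up to time $N$. Over one such set, the increments of $\ln|\Phi_kx|$ differ from those of a reference trajectory by at most $C\delta$. Sort the accumulated differences by types, as in the proof of Theorem 3.1, with mesh $\delta_0/4$. For small $\delta$ this covers $Q$ by $C_1e^{C\gamma N}$ tubes $T_\Phi(x,N,\delta_0)$. Summing (4.3) over them and letting $\gamma\to0$ proves (4.1), and hence (4.2).

Finally, let $O_i$ be attracting with $r_i>0$. Choose a neighbourhood $U$ of $O_i$ in $S$ and an integer $m$ such that $\varphi_m\bar U\subset U$ and $|\Phi_m\theta|\ge3$ on $\bar U$. For small $\varepsilon$, in every $m$ steps an $\varepsilon$-flow maps the cone over $U$ into itself and at least doubles the norm. Let $c>0$ be small. With positive probability $x_{k_0}$ lies in this cone, $|x_{k_0}|\ge1$, and $K_1\Delta_k\le c\,2^{(k-k_0)/m}$ for all $k\ge k_0$. The procedure then follows $G$ by (2.7) and tends to infinity. The theorem is proved.

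**Corollary 4.1.** Let $n=2$ or $3$. Among the fields satisfying 1° there is a set, open and dense in the $C^2$ topology on $S$, on which the following holds for any noise satisfying 3° and 4°. The procedure converges with probability 1 for every square-integrable gain satisfying 5° if and only if $\Lambda(2)<0$.

*Proof.* Morse–Smale fields are open and dense on the circle and on the two-dimensional sphere /18/. Among them the numbers $r_i,\chi_i$ vary continuously, and adding $cx$ to $f$ adds $c$ to every $r_i$. So the further requirements that all $r_i\ne0$ and that $\Lambda(2)\ne0$ define an open dense set.

If $\Lambda(2)<0$, then $\kappa>2$ and Theorem 2.1(a) applies. If $\Lambda(2)>0$, then either some attracting orbit has $r_i>0$, or $0<\kappa<2$. In the first case use Theorem 4.1. In the second use (2.1) with $1/2<\rho<2/(2+\kappa)$.

As an example, consider

$$f(x)=\frac{2x_1}{|x|}\,x-|x|e_1$$

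where $e_1$ is the first coordinate vector. Here $|f(x)|=|x|$, so the root is unique. It is unstable, since $e^se_1$ is a solution of the averaged system. We have $r=\theta_1$ and $h=\theta_1\theta-e_1$. The flow of directions has the sink $-e_1$, where $r=-1$, and the source $e_1$, where $r=1$ and $\chi=n-1$. Thus $\kappa=n-1$.

For any noise satisfying 3° and 4° and the gain $(1+t)^{-\rho}$, $0<\rho\le1$, the procedure converges with probability 1 if $\rho>2/(n+1)$. It is unbounded with probability 1 if $\rho<2/(n+1)$. For $n\ge4$, every square-integrable gain satisfying 5° finds this unstable root from every initial point. The same is true for all sufficiently close homogeneous fields.

**Note 4.1.** The estimates of Section 3 lose an arbitrarily small power. They therefore do not decide the critical gain $\rho=2/(2+\kappa)$, nor the sufficiency of $\int a^2dt<\infty$ when $\kappa=2$. We have not treated structurally unstable flows of directions, a state-dependent white noise intensity, or the discrete procedure.
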